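# Monotonicity in the bandwidth for double-smoothing local linear regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bandwidth; Degrees of freedom; Double-smoothing; Finite sample; Local polynomial regression; Log-concave kernel

**Abstract.** The double-smoothing estimator of He and Huang fits local lines with one symmetric weight function and averages them with another. We ask whether, on a given design, a larger bandwidth always gives a smoother fit. If the first weight function is log-concave and the second is unimodal, the degrees of freedom are nonincreasing in the bandwidth on every design. This can fail if the first is only unimodal. With equal log-concave weight functions, the twice cumulated bias for a convex regression function is nondecreasing in size. With equal uniform or self-decomposable weight functions, the total variance of the fitted values is nonincreasing. For the usual compactly supported kernels these properties hold although the smoother matrices are not ordered: we construct data that are almost erased at one bandwidth and partly retained at a larger one.

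## 1. Introduction

Smoothing methods are usually tuned and compared through their degrees of freedom (Hastie and Tibshirani, 1990; Zhang, 2003). This practice presumes that more smoothing means fewer degrees of freedom, less variance and more bias. For smoothing splines the presumption is a theorem, since the smoother matrices commute and are ordered (Kneip, 1994). The double-smoothing estimator of He and Huang (2009), which extends that of Choi and Hall (1998), averages the values of neighboring local lines and can thereby reduce the bias from order $h^2$ to order $h^4$. Huang and Chen (2008) based an analysis of variance on its smoother matrix. They showed that the trace is asymptotically proportional to $h^{-1}$ for smooth design densities bounded away from zero. Such an expansion does not compare two bandwidths on a given sample, and we know of no result for this estimator that does.

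In this paper, we ask whether double-smoothing is monotone in the bandwidth on every design, however sparse or unbalanced. The second step is what makes this doubtful. A window centered at an observation gives its neighbors more relative weight as $h$ grows, but an off-center window may give them less. We show that the degrees of freedom can indeed increase with $h$, but not when the first weight function is log-concave and the second is unimodal. We then obtain corresponding results for the bias and, for a narrower class of kernels, the variance.

We note that there is a classical route to monotonicity in a scale parameter. If the wider kernel is a mixture of shifts of the narrower one, Jensen's inequality applies, as in Blackwell (1953) and Kagan et al. (2013). Here that argument orders the smoother matrices for the normal kernel. We prove that no such ordering exists for the usual compactly supported kernels, so these need other arguments. Our result on bias is an analogue, for lines and convex functions, of the comparison of location experiments by Lehmann (1988). One step in it parallels the preservation of monotonicity by log-concave kernels (see Pinelis, 2020).

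Section 2 reviews the estimator. Degrees of freedom are treated in Section 3, and bias and variance in Section 4. Section 5 shows that the matrix ordering fails, and Section 6 contains a discussion. Proofs are in the Appendix.

## 2. Double-smoothing local linear regression

We condition on the design $X_1,\ldots,X_n$ and assume $Y_i=m(X_i)+\sigma\varepsilon_i$, where the errors are uncorrelated with mean 0 and variance 1. Ties are allowed. The distinct design values are called *sites*, and there are $n_0\ge3$ of them.

Throughout, $K$ is a bounded symmetric density that is positive on $(-a,a)$ and zero outside $[-a,a]$, where $0<a\le\infty$. The symmetric density $L$ vanishes wherever $K$ does. Write $K_h(u)=K(u/h)/h$, and define $L_h$ likewise.

Let $\ell_x$ be a least squares line for the weights $k_i(x)=K_h(X_i-x)$. The double-smoothing estimator is

$$\widehat m_h(t)=\int_{-\infty}^{\infty}\ell_x(t)L_h(t-x)\,dx .$$

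The value $\ell_x(X_i)$ is unique whenever $k_i(x)>0$. Hence the fitted values $\widehat m_h(X_i)$ are always defined, and we write them as $H_hY$.

For $k\in[0,\infty)^n$, put

$$q(y;k)=\min_{\ell}\sum_i k_i\{y_i-\ell(X_i)\}^2,$$

where $\ell$ ranges over lines. Let $\Pi=\Pi(k)$ be the orthogonal projection onto the vectors $(k_i^{1/2}\ell(X_i))_i$. If $k_i>0$, the coefficient of $Y_i$ in its own locally fitted value is the leverage $\Pi_{ii}=1-q(e_i;k)/k_i$, where $e_i$ is the $i$th unit vector. The degrees of freedom are therefore

$$\mathrm{df}(h)=\operatorname{tr}H_h=\sum_i\int L_h(X_i-x)\,\Pi_{ii}(k(x))\,dx. \tag{1}$$

When $L=K$, the matrix $H_h$ is that of Huang and Chen (2008). It is symmetric, and

$$y^T(I-H_h)y=\int q(y;k(x))\,dx. \tag{2}$$

In particular, its eigenvalues lie in $[0,1]$.

## 3. Degrees of freedom

Let $h_0$ be the infimum of the bandwidths for which some window gives positive weight to three sites. For $h\le h_0$ we have $\mathrm{df}(h)=n_0$.

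**Theorem 1.** *Suppose that $K$ is log-concave and $L$ is unimodal.*

*(a) On every design, $\mathrm{df}(h)$ is continuous and nonincreasing in $h$.*

*(b) Suppose also that $\log K$ is strictly concave and $L$ is positive on $(-a,a)$. Then $\mathrm{df}$ is a strictly decreasing bijection from $(h_0,\infty)$ onto $(2,n_0)$.*

Part (b) covers the Epanechnikov, triangular, biweight, tricube and normal kernels with $L=K$. For these kernels, specifying the degrees of freedom determines exactly one bandwidth, as it determines exactly one penalty for a smoothing spline.

The proof pairs the effect of observation $j$ on the leverage of $i$ with the effect of $i$ on the leverage of $j$. Let $\psi=-K'/K$ and $u_i=(x-X_i)/h$. When $\log K$ is Lipschitz, the pairing gives the exact formula

$$-\mathrm{df}\,'(h)=\frac1{h^2}\int\sum_{i<j}\Pi_{ij}^2\,D(u_i,u_j)\,dx \tag{3}$$

for almost every $h$, where

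$$D(u,v)=(v-u)\{L(u)\psi(v)-L(v)\psi(u)\}.$$

The shape conditions make $D$ nonnegative.

**Remark 1.** The monotonicity in part (a) holds for local polynomials of any degree. It also holds for covariates in $\mathbb R^d$ if $K$ and $L$ are spherically symmetric, $K$ is log-concave and $L$ is radially nonincreasing. Both extensions are proved in the Appendix.

For ordinary local linear regression, unimodality of $K$ is enough. There the weight $K(0)$ of an observation stays fixed while the weights $K((X_j-X_i)/h)$ grow, so its leverage cannot increase. For double-smoothing, unimodality is not enough.

**Example 1.** Let $L$ be uniform on $[-5,5]$, and let $N$ be a large integer. Take $K(u)$ proportional to $1$, $N^{-4}$, $N^{-8}$ and $N^{-10}$ for $|u|$ in $[0,1]$, $(1,5]$, $(5,20]$ and $(20,100]$, respectively. Place $N^{30}$, $N^3$, $N^5$ and $N^{10}$ observations at $-10$, $0$, $3$ and $20$. For $20/21<h<20/19$,

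$$\lim_{N\to\infty}\mathrm{df}(h)=2.8-0.3/h,$$

which is strictly increasing in $h$.

## 4. Bias and variance

From now on $L=K$. For a function $f$, write $\mathbf f=(f(X_1),\ldots,f(X_n))^T$.

**Theorem 2.** *Suppose that $L=K$ is log-concave and that $f_1,f_2$ are convex. On every design, $\mathbf f_1^T(I-H_h)\mathbf f_2$ is nonnegative and nondecreasing in $h$.*

Suppose that $m$ is convex. Taking $f_1(x)=(x-t)_+$ and $f_2=m$ shows that the twice cumulated bias

$$\sum_i(X_i-t)_+\{E\widehat m_h(X_i)-m(X_i)\}$$

is nonpositive, and is nondecreasing in size as $h$ grows, for every $t$.

Theorems 1 and 2 also give an exact trade-off. Since $\sum_ik_i\operatorname{var}\ell_x(X_i)=\sigma^2\sum_ik_i\Pi_{ii}$, Jensen's inequality, (1) and (2) yield

$$E\|H_hY-\mathbf m\|^2\le\int\sum_ik_i(x)E\{\ell_x(X_i)-m(X_i)\}^2dx=\mathbf m^T(I-H_h)\mathbf m+\sigma^2\mathrm{df}(h).$$

For log-concave $K$ and convex or concave $m$, the first term on the right is nondecreasing in $h$ and the second is nonincreasing.

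The total variance of the fitted values is $\sigma^2\operatorname{tr}H_h^2$. The quantities $\operatorname{tr}H_h^2$ and $\operatorname{tr}(2H_h-H_h^2)$ are the other two standard versions of degrees of freedom. Recall that $K$ is *self-decomposable* if, for all $h<h'$, there is a probability measure $\eta$ with $K_{h'}=K_h*\eta$. The normal, Laplace and Cauchy densities are examples.

**Theorem 3.** *Suppose that $L=K$ is uniform or self-decomposable, and let $h<h'$. On every design, each of*

$$\operatorname{tr}H_h,\qquad\operatorname{tr}H_h^2,\qquad\operatorname{tr}(2H_h-H_h^2)$$

*falls by at least $\operatorname{tr}\{(H_h-H_{h'})^2\}$ when $h$ is replaced by $h'$. In the self-decomposable case, $H_h-H_{h'}$ is positive semidefinite.*

For these kernels, then, the total variance of the difference between two fits is at most the difference between their total variances.

## 5. Failure of the matrix ordering

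One might suspect that these results reflect a positive semidefinite ordering of the matrices $H_h$. They do not. Consider the tail condition

$$\frac{1}{t\log t}\log\int_{|u|>t}K(u)\,du\longrightarrow-\infty\qquad(t\to\infty), \tag{4}$$

which every compactly supported kernel satisfies.

**Theorem 4.** *Suppose that $L=K$ satisfies (4) and is not a normal density. Fix $h>0$. For all but finitely many $h'\in(h,2h)$, there is a sequence of designs and responses with $\|Y\|=1$ such that*

$$Y^TH_hY\to0,\qquad\liminf Y^TH_{h'}Y>0 .$$

*Observations at the same site can be given the same response.*

Along this sequence $\|H_hY\|\to0$, so the smaller bandwidth erases data that the larger one partly retains. By (2), $n\bar Y^2\le Y^TH_hY$. Hence the coefficient of determination of Huang and Chen,

$$1-Y^T(I-H_h)Y\Big/\sum_i(Y_i-\bar Y)^2,$$

tends to zero at $h$ but stays away from zero at $h'$. Reading $Y$ as a vector of means shows that convexity cannot be dropped from Theorem 2.

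## 6. Discussion

The answer to our question depends on how smoothness is measured. For degrees of freedom, and for the cumulated bias of convex functions, double-smoothing with any log-concave $L=K$ is monotone on every design. For the matrix ordering, the normal kernel is the only monotone one among the kernels of Section 2 that satisfy (4).

Our answer for the total variance is incomplete. Theorem 3 covers the uniform and normal kernels, but we have neither a proof nor a counterexample for the Epanechnikov kernel. We make no claim about the variance at a single point. Finally, the designs in Example 1 and Theorem 4 are very unbalanced. They show what can be guaranteed without design assumptions and do not describe typical samples.

## Appendix

### A.1. Preliminaries

**Continuity.** The function $q(y;\cdot)$ is an infimum of nonnegative linear functions on $[0,\infty)^n$. It is therefore concave, positively homogeneous, nondecreasing and upper semicontinuous. If $k^{(r)}\to k$ and $\delta>0$, then eventually $k^{(r)}\ge(1-\delta)k$, which gives lower semicontinuity. By polarization, $\Pi_{ij}$ is continuous at every $k$ with $k_ik_j>0$.

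**Random pairs.** For positive weights, the determinant of the normal equations is

$$Z=\sum_{i<j}k_ik_j(X_j-X_i)^2 .$$

Draw a pair $\{i,j\}$ with probability $k_ik_j(X_j-X_i)^2/Z$. By Cramer's rule and the Cauchy–Binet formula, the fitted line is the expectation of the line through the two selected observations. This is Jacobi's classical representation. Also, $\Pi_{ii}=\partial\log Z/\partial\log k_i$ is the probability that $i$ is selected.

**Truncation.** For log-concave $K$, the function $\psi$ can be taken odd and nondecreasing, with $\psi=\pm\infty$ beyond $\pm a$. For $c\ge1$, let $\psi_c$ be $\psi$ truncated at $\pm c$, and put

$$K^{(c)}(u)=K(0)\exp\Big\{-\int_0^u\psi_c\Big\}.$$

This function is positive, symmetric, log-concave and integrable, and its logarithm is Lipschitz. As $c\to\infty$ it decreases to $K$, except possibly at $\pm a$. It need not be normalized, since local fits depend only on ratios of weights.

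### A.2. Proof of Theorem 1

Put $\lambda=1/h$. In the $i$th term of (1), substitute $u=(x-X_i)/h$. This gives

$$\mathrm{df}(h)=\sum_i\int L(u)\,\Pi_{ii}\,du,\qquad\text{with }k_j=K\{u+\lambda(X_i-X_j)\}\text{ in the }i\text{th term}. \tag{5}$$

Since $0\le\Pi_{ii}\le1$, dominated convergence and A.1 show that df is continuous. They also show that df is the limit of the degrees of freedom obtained with $K^{(c)}$ and the same $L$.

First suppose that $\log K$ is Lipschitz. Differentiating the inverse of the normal matrix gives

$$\frac{\partial\Pi_{ii}}{\partial\log k_j}=-\Pi_{ij}^2\qquad(j\ne i).$$

In the $i$th term of (5), $k_i$ does not depend on $\lambda$. Hence, for almost every $\lambda$,

$$\frac{\partial\Pi_{ii}}{\partial\lambda}=\sum_j\Pi_{ij}^2\,\psi\{u+\lambda(X_i-X_j)\}(X_i-X_j).$$

This expression is bounded, so (5) is Lipschitz in $\lambda$ and may be differentiated under the integral for almost every $\lambda$. Now return to the common variable $x$ and use $\lambda(X_i-X_j)=u_j-u_i$. We obtain

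$$-h\,\mathrm{df}\,'(h)=\frac1h\int\sum_{i,j}\Pi_{ij}^2\,L(u_i)\psi(u_j)(u_j-u_i)\,dx .$$

Combining the terms $(i,j)$ and $(j,i)$ gives (3).

The function $D$ is symmetric, so to find its sign we take $u<v$.

- If $u\le0\le v$, then $L(u)\psi(v)\ge0\ge L(v)\psi(u)$.
- If $0\le u<v$, then $L(u)\ge L(v)$ and $\psi(v)\ge\psi(u)\ge0$.
- The case $u<v\le0$ follows by reflection.

Thus $D\ge0$.

For general log-concave $K$, apply (3) to $K^{(c)}$, integrate over $h$, and use Fatou's lemma. For $h_1<h_2$ this yields

$$\mathrm{df}(h_1)-\mathrm{df}(h_2)\ge\int_{h_1}^{h_2}\frac{dh}{h^2}\int\sum_{i<j:\ |u_i|,|u_j|<a}\Pi_{ij}^2D(u_i,u_j)\,dx\ge0, \tag{6}$$

which proves (a).

Under the conditions of (b), the same cases give $D(u,v)>0$ for distinct $u,v\in(-a,a)$. If a window contains three sites, then $\Pi_{ij}\ne0$ for some pair in it with $X_i\ne X_j$. Otherwise $\Pi$ would commute with $\operatorname{diag}(X_i)$. Its range would then contain $(k_i^{1/2}X_i^2)_i$, and a parabola would agree with a line at three points. For $h>h_0$, such windows occur for an interval of values of $x$. Therefore (6) gives strict decrease.

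As $h\to\infty$, the weights in (5) become equal, so $\mathrm{df}(h)\to2$. If a window contains at most two sites, the leverages at each of them sum to one. When $h_0>0$, this gives $\mathrm{df}(h_0)=n_0$. When $h_0=0$, the weights of the other sites in (5) vanish as $h\to0$, and again $\mathrm{df}(h)\to n_0$. This proves (b). ∎

*Proof of Remark 1.* The proof of monotonicity uses only that the local model is a fixed linear subspace of $\mathbb R^n$, so it covers every degree. In the spherical case,

$$\psi(u)=-\nabla\log K(u)=\psi_0(|u|)\,u/|u|,$$

where $\psi_0$ is nonnegative and nondecreasing. Truncate $\psi_0$ and repeat the calculation with inner products. By the Cauchy–Schwarz inequality,

$$\langle v-u,\,L(u)\psi(v)-L(v)\psi(u)\rangle\ge(|v|-|u|)\{L(u)\psi_0(|v|)-L(v)\psi_0(|u|)\}\ge0.\qquad∎$$

*Verification of Example 1.* In every window that contributes to (1), the total weight of site $-10$ has the highest order in $N$. By A.1, the total leverage tends to one at this site and at the site of next highest order, and to zero elsewhere. Compare exponents, noting that $20-20h\in(-h,h)$. Within distance $5h$ of each site, its total leverage tends to one exactly on the following set, up to endpoints.

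| Site | Set of $x$ | Length |
|---|---|---|
| $-10$ | $(-10-5h,\,-10+5h)$ | $10h$ |
| $0$ | $(-h,h)$ | $2h$ |
| $3$ | $(3-5h,\,-h)\cup(3-h,\,3+h)$ | $6h-3$ |
| $20$ | $(20-5h,\,20+5h)$ | $10h$ |

By (1), $\mathrm{df}(h)\to(28h-3)/(10h)$. ∎

### A.3. Proof of Theorem 2

Put $z=x/h$ and $k_i=K(z-\lambda X_i)$. For $s=1,2$, let $\alpha_s+\beta_sX$ be the line fitted to $\mathbf f_s$, and let $r_{si}$ be its residuals. By polarization of (2), the quantity in the theorem is

$$F(\lambda)=\int C(f_1,f_2)\,dz,\qquad C(f_1,f_2)=\sum_ik_ir_{1i}r_{2i}.$$

By A.1 and dominated convergence, it suffices to treat $K^{(c)}$. We may thus assume that $\log K$ is Lipschitz.

**Step 1: nonnegativity.** Sort the design. Let $\Delta_{ijl}(f)$ be the determinant with rows $(1,X,f(X))$ at $X_i,X_j,X_l$. Writing $C$ as a ratio of Gram determinants and applying the Cauchy–Binet formula gives

$$C(f_1,f_2)=Z^{-1}\sum_{i<j<l}k_ik_jk_l\,\Delta_{ijl}(f_1)\Delta_{ijl}(f_2).$$

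Each determinant is nonnegative for a convex function. Hence $C(f_1,f_2)\ge0$.

**Step 2: the slopes $\beta_s$ are nondecreasing in $z$.** Merge tied observations, and regard the random pair of A.1 as an element of the distributive lattice $\{(i,j):i<j\}$ with the coordinatewise order. Its probabilities are log-supermodular. Indeed, for $i<i'<j'<j$,

$$(X_{j'}-X_i)(X_j-X_{i'})-(X_j-X_i)(X_{j'}-X_{i'})=(X_{i'}-X_i)(X_j-X_{j'})\ge0 .$$

Under a log-supermodular law on a finite distributive lattice, any two nondecreasing functions have nonnegative covariance (Fortuin et al., 1971). Jacobi's representation gives, for almost every $z$,

$$\frac{\partial\beta_s}{\partial z}=\operatorname{cov}\left\{\frac{f_s(X_j)-f_s(X_i)}{X_j-X_i},\ -\psi(z-\lambda X_i)-\psi(z-\lambda X_j)\right\}.$$

The first argument is nondecreasing in $(i,j)$ by convexity of $f_s$. The second is nondecreasing by log-concavity of $K$. Thus $\partial\beta_s/\partial z\ge0$.

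**Step 3: differentiation in the bandwidth.** By Jacobi's representation and the boundedness of $\psi$, the residuals and their first derivatives in $z$ and $\lambda$ are bounded. We may therefore differentiate under the integral and integrate by parts without boundary terms. In $F'$, the terms containing derivatives of residuals vanish by the normal equations. Hence

$$F'(\lambda)=-\int\sum_iX_iK'(z-\lambda X_i)r_{1i}r_{2i}\,dz=\int\sum_iX_ik_i\frac{\partial}{\partial z}(r_{1i}r_{2i})\,dz .$$

Now $\partial r_{si}/\partial z=-\partial\alpha_s/\partial z-X_i\,\partial\beta_s/\partial z$. With $f_0(t)=t^2$, the normal equations give

$$\sum_ik_iX_ir_{si}=0,\qquad\sum_ik_iX_i^2r_{si}=C(f_0,f_s).$$

Consequently,

$$F'(\lambda)=-\int\Big\{\frac{\partial\beta_1}{\partial z}\,C(f_0,f_2)+\frac{\partial\beta_2}{\partial z}\,C(f_0,f_1)\Big\}dz\le0$$

by Steps 1 and 2. Since $\lambda=1/h$, the theorem follows. ∎

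### A.4. Proof of Theorem 3

Let $\Delta=H_h-H_{h'}$. It suffices to prove

$$\operatorname{tr}(H_{h'}\Delta)\ge0,\qquad\operatorname{tr}\{(I-H_h)\Delta\}\ge0. \tag{7}$$

Indeed, $\operatorname{tr}H^2$ falls by $\operatorname{tr}\Delta^2+2\operatorname{tr}(H_{h'}\Delta)$, and $\operatorname{tr}(2H-H^2)$ falls by $\operatorname{tr}\Delta^2+2\operatorname{tr}\{(I-H_h)\Delta\}$. The fall in $\operatorname{tr}H$ is the average of these two amounts.

**Self-decomposable kernels.** The weights at bandwidth $h'$ are $\int k(x-s)\,\eta(ds)$. By concavity,

$$q\Big(y;\int k(x-s)\,\eta(ds)\Big)\ge\int q(y;k(x-s))\,\eta(ds).$$

Integrating over $x$ and using (2) shows that $\Delta$ is positive semidefinite. This implies (7).

**The uniform kernel.** Take $a=1$. For an interval $J$, let $P_J$ project onto the vectors that are linear on the observations in $J$ and zero elsewhere. Let $B_J$ project onto the vectors that vanish outside $J$ and are orthogonal to lines. For any bandwidth $g$,

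$$H_g=\frac1{2g}\int P_{[x-g,x+g]}\,dx,\qquad I-H_g=\frac1{2g}\int B_{[x-g,x+g]}\,dx. \tag{8}$$

The residual sum of squares $R(y;J)=y^TB_Jy$ is nondecreasing in $J$. Put $Q_g(y)=y^T(I-H_g)y$.

First let $y$ lie in the range of $P_J$, where $J=[b_1,b_2]$ has length $2h'$, and let $g\le h'$. A window of length $2g$ has zero residuals unless it contains $b_1$ or $b_2$, and almost no window contains both. Hence

$$Q_g(y)=\sum_{s=1}^2\int_0^1R\big(y;[b_s-2gt,\ b_s+2g(1-t)]\big)\,dt .$$

For each $t$, these intervals grow with $g$. Therefore $y^T\Delta y=Q_{h'}(y)-Q_h(y)\ge0$. It follows that $\operatorname{tr}(P_J\Delta)\ge0$, and (8) gives the first inequality in (7).

Next let $y$ lie in the range of $B_J$, where $J$ has length $2h$. Match each window of length $2h$ that partly overlaps $J$ with the window of length $2h'$ having the same endpoint inside $J$. The latter contains the former. The remaining windows of length $2h'$ that meet $J$ contain all of it. Their centers fill an interval of length $2h'-2h$, and each has residual sum of squares $\|y\|^2$. Thus

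$$2h'Q_{h'}(y)\ge2hQ_h(y)+(2h'-2h)\|y\|^2\ge2h'Q_h(y).$$

So $\operatorname{tr}(B_J\Delta)\ge0$, and (8) gives the second inequality in (7). ∎

### A.5. Proof of Theorem 4

**Step 1: a complex zero.** Let $M(z)=\int e^{zu}K(u)\,du$. By (4), for every $A>0$ the tail probability beyond $t$ is at most $C_Ae^{-At\log t}$. Hence $M$ is entire and

$$\max_{|z|\le r}|M(z)|\le1+C_Ar\exp\{Ae^{(r+1)/A}\}.$$

Since $A$ is arbitrary, $\log^+\log^+|M(z)|=o(|z|)$. An entire characteristic function with this growth and no zeros is normal (Ostrovskii, 1962; see also Eremenko and Fryntov, 2021). So there is $\zeta=\gamma+\mathrm i\omega$ with $M(h\zeta)=0$. Here $\omega\ne0$, because $M$ is positive on the real line. Exclude the finitely many $h'\in(h,2h)$ for which $M(h'\zeta)=0$. Below, $g$ denotes either $h$ or $h'$.

**Step 2: anchoring the local lines.** We use heavily replicated sites with response zero, called *anchors*.

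- If $a=\infty$, use the single anchor $0$ and put $A_g=\mathbb R$.
- If $a<\infty$, rescale so that $a=1$, and choose $h'<d<d'<2h$. Use the anchors $0,\pm d,\pm d'$ and put $A_g=(g-d,\,d-g)$.

In the second case, a window centered in $A_g$ contains the anchor $0$ and no other. For $d-g<x<g$, the window at $x$ contains $0$ and $d$. For $g\le x<d+g$, it contains $d$ and $d'$. For larger $x$, it misses $(-d,d)$. Negative $x$ behave symmetrically.

Let $\nu$ be a measure with bounded density and bounded support, carried by $(-d,d)$ in the second case. Let $f$ be bounded and piecewise continuous, with $\int f^2d\nu>0$. With the convention $0/0=0$, define

$$T_g=\Big(\int f^2d\nu\Big)^{-1}\int_{A_g}\frac{\{K_g*(f\nu)\}^2}{K_g*\nu}\,dx .$$

We claim that $(T_h,T_{h'})$ is a limit of pairs $(Y^TH_hY,\,Y^TH_{h'}Y)$ with $\|Y\|=1$.

Move the mass of $\nu$ in each cell of a fine partition to a nonzero point of that cell. By continuity of translation in $L^1$, both convolutions change arbitrarily little in $L^1$. The map $(u,v)\mapsto u^2/v$ is Lipschitz on the cone $|u|\le\|f\|_\infty v$, so $T_g$ also changes arbitrarily little. After a further small change in the masses, we may assume that $\nu$ has finitely many atoms $\theta\ne0$ and that each $\nu\{\theta\}/\theta^2$ is rational. Multiplying $\nu$ by a constant leaves $T_g$ unchanged, so we may take these numbers to be integers.

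Place $\nu\{\theta\}/\theta^2$ observations with response $\theta f(\theta)$ at each atom. Place $N$ observations with response zero at each anchor. By (2),

$$\|Y\|^2=\int f^2d\nu,\qquad Y^TH_gY=\int\Big\{\sum_ik_i(x)Y_i^2-q(Y;k(x))\Big\}dx .$$

As $N\to\infty$, $q$ increases to the minimum over lines that vanish at the anchors in the window. To see this, note that the fitted values at positively weighted sites are bounded and that those at the anchors tend to zero, and pass to a convergent subsequence.

For $x\in A_g$, the remaining lines are $\theta\mapsto b\theta$, and their criterion is $\int K_g(\theta-x)\{f(\theta)-b\}^2\,\nu(d\theta)$. The integrand therefore tends to $\{K_g*(f\nu)\}^2/(K_g*\nu)$. For almost every other $x$, the window contains two anchors or only zero responses, and the integrand tends to zero. Dominated convergence and normalization of $Y$ prove the claim.

**Step 3: compact support.** Take $\nu$ to be Lebesgue measure on $(-d,d)$ and $f(\theta)=\operatorname{Re}e^{\zeta\theta}$. On $A_g$,

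$$K_g*\nu=1,\qquad K_g*(f\nu)(x)=\operatorname{Re}\{M(g\zeta)e^{\zeta x}\}.$$

Hence $T_h=0$ and $T_{h'}>0$, as required.

**Step 4: unbounded support.** Let $c_R(\theta)=\cos(\omega\theta)1\{|\theta|\le R\}$ and $f(\theta)=e^{-\gamma\theta}c_R(\theta)$. Let $\nu$ have density $e^{2\gamma\theta}$ on $[-R',R']$, where $R'>R$. As $R'\to\infty$, $K_g*\nu$ increases to $M(2g\gamma)e^{2\gamma x}$. With $\widetilde K_g(u)=e^{-\gamma u}K_g(u)$, it follows that

$$T_g\longrightarrow\frac{\|\widetilde K_g*c_R\|_2^2}{M(2g\gamma)\,\|c_R\|_2^2}.$$

As $R\to\infty$, the normalized energy spectrum of $c_R$ concentrates at $\pm\omega$. By Plancherel's theorem, the right side tends to $|M(g\zeta)|^2/M(2g\gamma)$. This is zero for $g=h$ and positive for $g=h'$. A diagonal sequence completes the proof. ∎
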